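# A Dichotomy for Structures Interpretable in Free Homogeneous Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb B$ be a finitely bounded homogeneous structure with free amalgamation, such as a pure set, the random graph, a random hypergraph, or a Henson graph. We prove that the constraint satisfaction problem of every finite-signature structure with a first-order interpretation in $\mathbb B$ is in P or NP-complete. In the tractable case the problem reduces to a tractable finite-domain CSP. The proof combines a fixed point theorem for solution sets over stable templates with an argument that transfers identities from a template to a stable relaxation of it.

## 1. Introduction

The constraint satisfaction problem of a finite structure is in P or NP-complete [14, 29]. Bodirsky and Pinsker conjecture the same for first-order reducts of finitely bounded homogeneous structures [12]. Bodirsky and Mottet [9] proposed to approach this conjecture by reducing to finite domains, and did so for reducts of unary structures. The first larger class that they name consists of the structures *definable with atoms*, whose elements are tuples or sets of atoms. Even when the atoms carry only equality, Bodirsky and Bodor [6] list this as one of the smallest classes for which the conjecture is open. We prove a dichotomy for these structures, and allow the atoms to carry any finitely bounded free structure.

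For a structure $\mathbb A$ with a finite relational signature, $\operatorname{CSP}(\mathbb A)$ is the following problem.

**Input.** A finite structure in the signature of $\mathbb A$.
**Question.** Does it have a homomorphism to $\mathbb A$?

A countable homogeneous structure $\mathbb B$ in a finite relational signature is *finitely bounded* if its age is described by finitely many forbidden substructures, its *bounds*. It has *free amalgamation* if the union of two members of its age that agree on their intersection is again in the age.

**Theorem 1.1.** *Let $\mathbb B$ be a finitely bounded homogeneous structure with free amalgamation. If $\mathbb A$ has a finite relational signature and a first-order interpretation in $\mathbb B$, then $\operatorname{CSP}(\mathbb A)$ is in P or NP-complete.*

Several classes that were classified separately fall under this theorem, although it does not reproduce their explicit lists of tractable cases.

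1. For a pure set $\mathbb B$ we obtain all structures definable with equality atoms. These include the reducts of unary structures [9], the $\omega$-categorical monadically stable structures [13], and the reducts of Johnson graphs [6].
2. One-dimensional interpretations give the reducts of the random graph [10], of the Henson graphs [8], and of random hypergraphs [23]. For hypergraphs, Mottet, Nagy and Pinsker needed a new algorithm, because the reduction of [9] does not apply directly.

To describe the border, we pull the relations of $\mathbb A$ back along the interpretation. This does not change the CSP, so we assume that $\mathbb A$ has domain $B^d$ and quantifier-free definable relations. Let $(\mathbb B,<)$ be the expansion of $\mathbb B$ by a generic linear order. An operation $o$ is *Olšák* [27] if

$$o(x,y,y,y,x,x)=o(y,x,y,x,y,x)=o(y,y,x,x,x,y).$$

It is *Olšák modulo $\operatorname{Aut}(\mathbb B,<)$* if, on every finite set, these three binary functions agree up to automorphisms of $(\mathbb B,<)$.

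**Theorem 1.2.** *Let $\mathbb A$ and $\mathbb B$ be as above. If $\mathbb A$ has a polymorphism that is Olšák modulo $\operatorname{Aut}(\mathbb B,<)$, then $\operatorname{CSP}(\mathbb A)$ reduces in polynomial time to the CSP of a finite structure with an Olšák polymorphism, and is in P. Otherwise it is NP-complete.*

The tractability conditions of [9] require a polymorphism that is canonical in each argument separately. Theorem 1.2 has no such requirement.

We first reduce $\operatorname{CSP}(\mathbb A)$ to the CSP of its *shadow*, a structure definable with equality atoms (Section 3). If the core of the shadow has a pseudo-Siggers polymorphism, then solvable instances that are invariant under suitable groups have equivariant solutions (Sections 4 and 5). This yields the finite template (Section 6). Finally, the hypothesis of Theorem 1.2 provides the pseudo-Siggers polymorphism (Section 7).

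Both reductions are variants of the one in [9], and Section 7 uses a form of the mashups introduced there. Section 5 adapts the absorption theory of Barto and Kozik [2], with ideas from [21, 30]. The hardness argument is that of [1].

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and use the terminology of [9]. A polymorphism $t$ is *idempotent on $Z$* if $t(z,\dots,z)=z$ for all $z\in Z$. In an $\omega$-categorical model-complete core, endomorphisms are elementary and polymorphisms preserve all orbits. Moreover, composing with an automorphism makes a polymorphism idempotent on any given finite set.

An operation $s$ is *pseudo-Siggers* if $s(x,y,x,z,y,z)$ and $s(y,x,z,x,z,y)$ have the same type for all tuples $x,y,z$. The *Olšák patterns* are the three maps $[6]\to[2]$ displayed in the Olšák identities. We use the following results.

**Fact 2.1.**

1. A finite structure with an Olšák polymorphism has its CSP in P [4, 14, 29].
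2. Suppose an $\omega$-categorical model-complete core has no pseudo-Siggers polymorphism. Then its polymorphisms that are idempotent on some finite set have a clone homomorphism to the projections, which depends only on their restrictions to a finite set [5].
3. For each $c\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $c$-colourable [16].
4. The group $G=\operatorname{Aut}(\mathbb B,<)$ is extremely amenable [20, 26]. Let $G$ act with open stabilisers on a countable set, and let $f$ map this set to an $\omega$-categorical structure. Then some pointwise limit of maps $\alpha fg$, with $\alpha$ an automorphism and $g\in G$, is *canonical*: it sends tuples in the same $G$-orbit to tuples of the same type [11].

In (4), $G$ acts on the image of the canonical map by elementary maps. A finite set $U\subseteq B$ *supports* an element $z$ if the pointwise stabiliser $G_U$ fixes $z$.

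**Lemma 2.2.** *An element with a finite support has a least one.*

*Proof.* Let $U$ and $V$ support $z$, let $u\in U\setminus V$, and put $U'=U\setminus\{u\}$. For $g\in G_{U'}$, the element $gz$ is a function of $gu$. This function takes the value $z$ at a free copy of $u$ over $U'\cup V$ placed just above $u$. Hence it agrees on any two conjugates $u_1<u_2$ of $u$ that are free over $U'$. Any two conjugates have a common such $u_2$, so $U'$ supports $z$. ∎

In particular, if $z$ has a finite $G_U$-orbit, then $U$ supports $z$. All of this also applies to $(\mathbb Q,<)$.

## 3. The Shadow

Fix $k\geq3$ that is at least the arities of $\mathbb A$, the sizes of the bounds, and twice the arities of $\mathbb B$. For a finite set $V$, a *labelled $V$-tuple* is a map $V\to\mathbb Q^d$ together with a structure from the age of $\mathbb B$ on the rationals that occur. These rationals are its *atoms*. A *cell* is a labelled $[k]$-tuple. For $i\colon[k]\to[k]$, the cell $x\circ i$ consists of the entries $x_{i(1)},\dots,x_{i(k)}$ with the induced structure.

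The *shadow* $\mathbb S$ has the cells as its domain. Its relations are the graphs of the maps $x\mapsto x\circ i$ and, for each relation $R$ of $\mathbb A$, the set of cells whose first entries satisfy $R$. Different cells may put different structures on the same atoms. Thus $\mathbb S$ is interpretable in a pure set.

**Lemma 3.1.** *A map $V^k\to S$ that commutes with all maps $\circ\, i$ is induced by a unique labelled $V$-tuple. Consequently $\operatorname{CSP}(\mathbb A)$ reduces to $\operatorname{CSP}(\mathbb S)$ in polynomial time.*

*Proof.* Read the entry of $v$ from the cell at $(v,\dots,v)$. Put a tuple of atoms into a relation if some cell does so. Two cells containing this tuple agree, because the at most $k$ entries involved lie in a common third cell. Any $k$ atoms lie in one cell, so no bound embeds.

For the reduction, replace the variable set $V$ by $V^k$, impose the maps $\circ\, i$, and turn each constraint into a unary one. ∎

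**Proposition 3.2.** *If $\mathbb A$ has no polymorphism that is Olšák modulo $\operatorname{Aut}(\mathbb B,<)$, then $\operatorname{CSP}(\mathbb A)$ is NP-complete.*

*Proof.* The problem is in NP, since one can guess a labelled tuple. By compactness there is a finite $\mathbb A_0\subseteq\mathbb A$ such that no homomorphism $\mathbb A_0^6\to\mathbb A$ has its three Olšák minors in one orbit.

Given a 3-uniform hypergraph, take a copy of $\mathbb A_0^2$ for each vertex and a copy of $\mathbb A_0^6$ for each edge, glued along the three minors. A 2-colouring gives a solution by projections. Conversely, a solution colours the vertices by boundedly many orbits, with no monochromatic edge. Apply Fact 2.1(3). ∎

From now on $\mathbb C$ is the model-complete core of $\mathbb S$. It is $\omega$-stable and a reduct of a finitely homogeneous structure [7, 24]. Hence it has finite rank, is one-based, and is smoothly approximated [15]. It interprets no infinite group [22], so forking is totally trivial: a tuple that is independent from $b$ and from $c$ over a set is independent from $bc$ ([18]; see also [28]).

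We work with imaginaries, and *closed* means algebraically closed. Types over closed sets are stationary. Over a finitely generated closed set there are finitely many types in each sort.

By one-basedness and total triviality, a closed $W\subseteq\operatorname{acl}(bc)$ is generated by $W\cap\operatorname{acl}(b)$ and $W\cap\operatorname{acl}(c)$. So the closed subsets of a finitely generated closed set form a distributive lattice of finite length, which is finite. Call a join-irreducible finitely generated closed set an *irreducible*, and let $\operatorname{ir}(Y)$ be the set of irreducibles contained in $\operatorname{acl}(Y)$. They generate $\operatorname{acl}(Y)$, and:

- $\operatorname{ir}(Y\cup Y')=\operatorname{ir}(Y)\cup\operatorname{ir}(Y')$;
- $a$ and $b$ are independent over $K$ if and only if $\operatorname{ir}(a)\cap\operatorname{ir}(b)\subseteq\operatorname{ir}(K)$.

The *rank* of $a$ over $K$ is $|\operatorname{ir}(a)\setminus\operatorname{ir}(K)|$. It bounds the number of members of an independent family with which $a$ forks.

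## 4. Groups with Fixed Points

Our groups have a neighbourhood basis of open subgroups of countable index. An *$H$-set* is a set with an action of $H$ whose stabilisers are open.

**Definition 4.1.** A group $H$ is *supple* if the following hold.

- **(H1)** For every open $L\le H$ and $g\in H$, we have $1\in(LgL)^n$ for all large $n$.
- **(H2)** For every $H$-set $J$, each nonempty closed invariant convex subset of $[0,1]^J$ has a fixed point. So does each nonempty closed invariant affine subspace of $\mathbb Z_q^J$, for $q$ prime.
- **(H3)** Each open subgroup has finitely many fixed points in each transitive $H$-set.

By (H2), continuous actions on profinite spaces have invariant probability measures, and continuous affine actions on profinite affine spaces over $\mathbb Z_q$ have fixed points. Condition (H1) has three consequences.

- **(a)** In an $H$-set with an invariant partial order, $x\le gx$ implies $x=gx$. Indeed, (H1) closes the inequality up to a cycle.
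- **(b)** If the stabiliser $L$ of $x$ fixes $gx$, then $gx=x$. Indeed, $(LgL)^n=g^nL$, so $L$ contains all large powers of $g$.
- **(c)** Continuous actions of open subgroups on finite sets are trivial. Apply (b) to a tuple enumerating the finite set inside the induced $H$-set.

Let $\mathbb F$ be the Fraïssé limit of the finite sets equipped with a linear order on each subset, with no compatibility between these orders. Its finite substructures are rigid. Put $\Gamma=\operatorname{Aut}(\mathbb F)$, and let $\Omega$ be the compact space of all linear orders on $F$.

Write $Y^{[\Omega]}$ for the set of locally constant maps $\Omega\to Y$. Put $\Delta=\Gamma^{[\Omega]}$ and $\Lambda=\Delta\rtimes\Gamma$, where $\Gamma$ acts on $\Delta$ through $\Omega$. The basic open subgroups are $\Lambda_U=\Gamma_U^{[\Omega]}\rtimes\Gamma_U$ for finite $U$.

**Proposition 4.2.** *The groups $\Gamma$ and $\Lambda$ are supple.*

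*Proof.* **The group $\Gamma$.** Condition (H3) holds because $\Gamma$ is oligomorphic.

For (H1), let $L=\Gamma_U$ and $n>2|U|+2$. By rigidity, $g|_U$ has no cycles other than fixed points. In $U\times\mathbb Z_n$, identify $(u,t+1)$ with $(gu,t)$ whenever $gu\in U$. The set $V_t$ of classes meeting $U\times\{t,t+1\}$ is a copy of $U\cup gU$; give it that structure.

Each class lies in all $V_t$ or in at most $|U|+1$ consecutive ones. Consecutive $V_t$ agree on their intersection, so all these structures are compatible. Extend them arbitrarily and embed the result in $\mathbb F$. We obtain a closed walk of length $n$ whose steps are conjugate to $(U,gU)$, which proves (H1).

For (H2), let $\Gamma^<$ be the stabiliser of a generic order $<$ on $F$. The age of $(\mathbb F,<)$ amounts to the ordered sets whose $n$-subsets are coloured with $n!$ colours, for each $n$. So $\Gamma^<$ is extremely amenable [20, 26], and it fixes a point $p$ of the given set $P$.

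For $\omega\in\Omega$ and $j\in J$ fixed by $\Gamma_U$, put $p_\omega(j)=p(\gamma j)$, where $\gamma\in\Gamma$ is increasing from $(U,\omega)$ to $<$. The map $\omega\mapsto p_\omega$ is continuous and equivariant, with values in $P$. In the convex case, integrate it against the uniformly random order.

In the affine case we integrate against an invariant integer-valued measure. This consists of integer combinations $m_U$ of the linear orders of each finite $U$, of total mass one, compatible with isomorphisms and restrictions. Write orders as words, and let $\partial_a$ delete the letter $a$. Let $m_\emptyset$ be the empty word. If $a_1,\dots,a_n$ lists $U$ in its own order, put

$$m^0=0,\qquad m^i=m^{i-1}+\bigl(m_{U\setminus\{a_i\}}-\partial_{a_i}m^{i-1}\bigr)a_i .$$

By induction $\partial_{a_j}m^i=m_{U\setminus\{a_j\}}$ for $j\le i$. So $m_U=m^n$ works.

**The group $\Lambda$.** The group $\Delta$ is a directed union of finite powers of $\Gamma$, so it satisfies (H1). Condition (H2) passes to extensions and, by compactness, to directed unions. Hence it holds for $\Lambda$.

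For all large $l$, the set $(\Lambda_Ug\Lambda_U)^l$ meets $\Delta$. So $(\Lambda_Ug\Lambda_U)^{ll'}$ contains $1$ for all large $l'$. The exponents that work are closed under addition and have greatest common divisor one. This gives (H1).

For (H3), note that $\Gamma_U$ fixes only finitely many $\Delta$-orbits in a transitive $\Lambda$-set. So let $y$ be fixed by $\Lambda_U$; we bound the number of $\Lambda_U$-fixed $z\in\Delta y$.

Suppose that $\nu\in\Delta$ fixes $z$ and that $P\subseteq\Omega$ is clopen. The restriction of $\nu$ to $P$, extended by $1$, normalises the stabiliser of $z$ in $\Gamma^{[P]}$, so it fixes $z$ by (b). Hence $\{\nu:\nu y=z\}$ is closed under patching along clopen sets. Put

$$O_z=\{(\omega,\Gamma_U\nu(\omega)\Gamma_U):\omega\in\Omega,\ \nu y=z\}.$$

This set is open and $\Gamma_U$-invariant. If $O_z$ and $O_{z'}$ meet above every $\omega$, patching gives $\nu,\nu'$ in one double coset of $\Gamma_U^{[\Omega]}$ with $\nu y=z$ and $\nu'y=z'$. Then $z=z'$.

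Otherwise the points above which they do not meet form a nonempty closed invariant set. It contains one of the finitely many orders fixed by the extremely amenable oligomorphic group $\Gamma^<_U$. So $z$ is determined by finitely many fibres of $O_z$, each a subset of a fixed finite set. ∎

## 5. Equivariant Solutions

In Sections 5 and 6 we assume that $\mathbb C$ has a pseudo-Siggers polymorphism, and $H$ is a supple group. Let $\mathbb M$ be a monster model of the theory of $\mathbb C$. An *$H$-subset* is a countable subset of $\mathbb M^{\rm eq}$ on which $H$ acts by elementary maps, with open stabilisers.

**Theorem 5.1.** *Let $H$ act by automorphisms, with open stabilisers, on a countable structure $\mathbb X$ that has a homomorphism to $\mathbb C$. Then some homomorphism $\mathbb X\to\mathbb M$ is an equivariant map into a closed $H$-subset.*

### 5.1. Algebraic Closures

The following is an analogue of the Schur–Zassenhaus theorem.

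**Lemma 5.2.** *Let $Y$ be an $H$-subset.*

1. *The action extends so that $\operatorname{acl}(Y)$ is an $H$-subset.*
2. *For any such extension, an equivariant elementary map from $Y$ to a closed $H$-subset extends to an equivariant elementary map on $\operatorname{acl}(Y)$.*

*Proof.* By Zorn's lemma it suffices to enlarge a definably closed $Y\ne\operatorname{acl}(Y)$. Let $G=\operatorname{Aut}(\operatorname{acl}(Y)/Y)$. Let $\hat H$ consist of the pairs of an element of $H$ and an elementary extension of it to $\operatorname{acl}(Y)$. The projection $\hat H\to H$ has kernel $G$, and it is open because algebraic types are isolated.

Choose an open normal $G_0\le G$ with simple quotient. Let $G_j$ be its $\hat H$-conjugates, and let $G_\infty$ be their intersection. Then $G/G_\infty$ is either a vector space over some $\mathbb Z_q$ or the full product of the nonabelian groups $G/G_j$. We extend to the fixed set $Y'$ of $G_\infty$.

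(2) The elementary extensions to $Y'$ form a torsor $P$ of $G/G_\infty$, on which $H$ acts continuously. In the abelian case apply (H2). Otherwise $P=\prod_jP/G_j$, and the stabiliser of $G_0$ acts trivially on $P/G_0$ by (c). The translates of any element of $P/G_0$ form a fixed point.

(1) Choose an open $Z\le\hat H$ with $Z\cap G=G_0$. In the nonabelian case take the centraliser of $G/G_0$ in the normaliser of $G_0$. Then $ZG$ is this normaliser, because the outer action on $G/G_0$ is trivial by (c).

Let $P$ be the space of sections of $\hat H/Z\to\hat H/ZG$. In the nonabelian case $G$ is transitive on $P$. In the abelian case $P/G$ is a profinite affine space. Either way, some section has an $\hat H$-invariant $G$-orbit. Its stabiliser maps onto $H$ with kernel $G_\infty$, so $H$ acts on $Y'$.

Let $y\in Y'$. By compactness, every element of $G$ that fixes a certain finite part of the section fixes $y$. The subgroup of $\hat H$ fixing both $y$ and this part has open image in $H$, and this image fixes $y$ in the new action. So stabilisers are open. ∎

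### 5.2. Subuniverses

**Lemma 5.3.** *There is a pseudo-Siggers polymorphism $s$, with diagonal $e(x)=s(x,\dots,x)$, such that $s(\bar a)$ is independent from $e(\bar c)$ over $e(\bar a)$ for all $\bar a\in C^6$ and all tuples $\bar c$.*

*Proof.* Start with any pseudo-Siggers $s$. By compactness it suffices to treat finitely many pairs $(\bar a,\bar c)$. For each pair choose $n$ conjugates of $\bar c$ over $\bar a$ that are independent over $\bar a$. By smooth approximation, all these tuples lie in a finite set in which tuples of the same type are conjugate under its elementary permutations.

Let $g$ be a uniformly random such permutation, extended to an automorphism. For $s\circ g$, the condition fails with the same probability at each of the $n$ conjugates, and it fails at boundedly many of them. So for large $n$ some $g$ works for all the given pairs. ∎

We may assume that $(\mathbb M,s)$ is an elementary extension of $(\mathbb C,s)$. Fix a closed $H$-subset $M$. In the rest of Section 5, types, ranks, conjugacy and independence are over $M$ unless stated otherwise.

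Let $\mathcal S$ be the set of operations $\alpha\circ s\circ(\beta,\dots,\beta)$, with $\alpha,\beta\in\operatorname{Aut}(\mathbb M)$, whose diagonal fixes $M$ pointwise. They are pseudo-Siggers over $M$. They preserve every type over $M$: tuples of the same type also have the same type over a model chosen independently from them, and $s$ preserves orbits. By Lemma 5.3, for closed $K\subseteq M$ they preserve the set of elements that are independent from $M$ over $K$.

A *subuniverse* is a set preserved by $\mathcal S$ and $\operatorname{Aut}(\mathbb M/M)$. A *domain* is a nonempty subuniverse of some $\mathbb M^n$ consisting of finitely many types, or a quotient of one by a congruence. The group $H$ acts on domains and their subuniverses, with open stabilisers.

By total triviality, products of domains are domains. So a congruence is the restriction of an equivalence relation definable over a finite part of $M$, and we identify its blocks with imaginaries.

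If $F\subseteq D\times E$ is a subuniverse of a product of domains and $q\subseteq E$ is a type, then

$$\{a\in D:(a,b)\in F\text{ for }b\in q\text{ independent from }a\}$$

is a subuniverse. Indeed, it consists of the elements related to all members of some long independent sequence in $q$. Intersecting over all $q$ gives the *centre* of $F$ in $D$. A relation is *generic* if it contains all independent tuples.

### 5.3. Absorption

Let $Z$ be a nonempty subuniverse of a domain $D$. A subuniverse $P\subseteq h_1D\times\dots\times h_nD$, with $h_j\in H$, is *essential* if it misses $\prod_jh_jZ$ but contains, for each $j$, a *witness* $r^j$ whose other coordinates lie in the translates of $Z$.

We call $Z$ *$l$-absorbing* if essential relations have arity at most $l$. Equivalently, whenever any $l$ coordinates of such a subuniverse can be put into the translates of $Z$, all of them can. We call $Z$ *absorbing* if this holds for some $l$. The domain $D$ is *absorption-free* if it has no proper absorbing subuniverse.

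We use the following observation freely. If a subuniverse of $D'\times\prod_jh_jD$ projects onto $D'$, then the image of $\prod_jh_jZ$ in $D'$ is empty or $l$-absorbing whenever $Z$ is $l$-absorbing. To see this, attach a translate of the subuniverse to each coordinate of a given relation.

An operation $s\in\mathcal S$ *blocks* $Z$ if there are a position $i$ and a finite tuple $c$ such that $s(\bar b)\in Z$ for all $\bar b\in D^6$ that are independent from $c$ and have $b_i\in Z$.

**Lemma 5.4.** *If $Z$ is not 1-absorbing, there is $\varepsilon>0$ such that, for any $n$ translates of $Z$, some $s\in\mathcal S$ fails to block at least $\varepsilon n$ of them.*

*Proof.* Record for each $s$ the set of translates of $(Z,D)$ that it fails to block. The closure of this family carries an invariant probability measure. Let $\varepsilon$ be the probability of containing $(Z,D)$. If $\varepsilon>0$, average. Otherwise any finitely many translates $Z_1,\dots,Z_n$ are blocked by a single $s$, and we show that $Z$ is 1-absorbing.

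Let each single coordinate of $P$ meet the corresponding $Z_j$. By induction on $n$ there are $u,v\in P$ such that $u_j\in Z_j$ or $v_j\in Z_j$ for every $j$. Choose them so that both hold as often as possible, and so that $(u,v)$ is independent from the tuples $c$.

Suppose that only one holds at $j$. At the blocking position for $Z_j$, the two sides of the Siggers identity have different variables. So some binary minor $t$ of $s$ has $t(u_j,v_j),t(v_j,u_j)\in Z_j$. At every other coordinate, blocking puts one of $t(u,v),t(v,u)$ into the translate, and both lie there if $u$ and $v$ do. This is a better pair, a contradiction. ∎

**Lemma 5.5.** *If $E$ is absorption-free, every 1-absorbing $U\subseteq E^m$ is generic.*

*Proof.* Let $\pi$ be a type of independent $(m-1)$-tuples. By induction $U$ meets $\pi\times E$. The last projection of this intersection is absorbing, so it equals $E$. Hence $U\cap(\pi\times q)$ is 1-absorbing in $\pi\times q$ for every type $q\subseteq E$.

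Consider the relation of all $((c,b_1),\dots,(c,b_n))$ with $c\in\pi$ and independent $b_1,\dots,b_n\in q$. Each coordinate can be put into $U$, so all can. For large $n$, some $b_j$ is independent from $c$. ∎

**Lemma 5.6.** *Let $F\subseteq D\times E$ be a subuniverse that projects onto $D$, and let $E$ be absorption-free. Then the centre $Z$ of $F$ in $D$ is empty or absorbing.*

*Proof.* Let $m$ exceed the ranks of the elements of $D$. Call $b\in E^m$ *adjacent* to $a$ if all its entries are $F$-related to $a$. The tuples adjacent to a conjugate of $a$ form a nonempty subuniverse $N(a)$. If $N(a)$ is 1-absorbing, then $a\in Z$ by Lemma 5.5. We use the same notation in the translates of $D$.

Suppose that $Z\neq\emptyset$ has essential relations of unbounded arity. We can drop a coordinate by restricting it to the translate of $Z$ and projecting. So for some $N$ there are essential relations of unbounded arity whose witnesses satisfy $N(r^j_j)=h_jN$. Choose such an $N$ with as many types as possible. It is not 1-absorbing.

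Take such a relation $P$ of large arity. By Lemma 5.4 there are many disjoint six-element sets $J$ of coordinates, each with an $s\in\mathcal S$ that blocks no $h_jN$ with $j\in J$. Consider one of them, say $J=[6]$.

Successively choose independent tuples $\bar b^1,\dots,\bar b^6$ with

$$\bar b^j\in(h_jE^m)^6,\qquad b^j_j\in h_jN,\qquad s(\bar b^j)\notin h_jN.$$

Replace $r^j$ by a conjugate that is independent from the other $\bar b^i$ and has $r^j_j$ adjacent to $b^j_j$. For $i\ne j$, the central element $r^j_i$ is then adjacent to $b^i_j$.

Put $r^J=s(r^1,\dots,r^6)\in P$. Its coordinates outside $J$ are central. For $j\in J$, the condition $N(a)\supseteq h_jN$ defines a subuniverse containing $h_jZ$ and $r^j_j$. Since $r^J_j$ is adjacent to $s(\bar b^j)$, we get $N(r^J_j)\supsetneq h_jN$.

Now restrict each coordinate $j$ in each of our sets $J$ by the condition $N(a)\supseteq N(r^J_j)$. The restricted relation contains every $r^J$. So a minimal set of coordinates that cannot all be central meets every $J$. The projection to this set is essential, has large arity, and has witnesses with larger sets $N(\cdot)$. This contradicts the choice of $N$. ∎

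**Lemma 5.7.** *Let $p$ be a type, and let $D\subseteq p\times p$ be a subuniverse containing the independent pairs. If $Z$ is absorbing in $D$ and contains the diagonal of $p$, then $Z$ contains the independent pairs.*

*Proof.* Let $Z$ be $l$-absorbing and let $p$ have rank $r$. Take a finite graph on a set $V$ with girth above $2l+1$ and more than $r|V|$ edges [17]. Consider the maps $V\to p$ that send edges into $D$ and send vertices at distance more than $l$ to independent pairs.

Any $l$ edges can be sent to the diagonal, by contracting them and assigning independent values. So one such map sends every edge into $Z$.

Suppose that no edge becomes an independent pair. Label each edge by an irreducible outside $M$ that its ends share. The edges with a given label lie in a ball of radius $l$, so they form a forest. They are therefore fewer than the vertices containing that irreducible. This allows at most $r|V|$ edges, a contradiction. ∎

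**Proposition 5.8.** *Let $D,E$ be absorption-free, and let $F\subseteq D\times E$ be a subdirect subuniverse that is connected as a bipartite graph. Then $F$ is generic.*

*Proof.* First suppose that $F\circ F^{-1}$ is generic. Let $Q_n\subseteq D^n$ consist of the tuples with a common neighbour. Assuming that $Q_n$ is generic, with $n\ge2$, we show that $Q_{n+1}$ is generic.

Fix types $p_1,\dots,p_{n-1}$ in $D$. Relate $(a,a')\in p_1^2$ to $y\in D$ if $(a,a',\bar c,y)\in Q_{n+1}$, where $\bar c$ realises $p_2,\dots,p_{n-1}$ independently over $a,a',y$. The projection to $p_1^2$ contains the independent pairs (take $y=a$), and the centre contains the diagonal. By Lemmas 5.6 and 5.7, the centre contains the independent pairs.

Next relate $x,y\in D$ if $(x,\bar c,y)\in Q_{n+1}$, where $\bar c$ realises $p_1,\dots,p_{n-1}$ independently over $x,y$. This relation is reflexive, and we have just shown that its centre contains $p_1$. By Lemma 5.6 the centre is $D$. So $Q_{n+1}$ is generic.

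A common neighbour of long independent sequences from all types of $D$ lies in the centre of $F$ in $E$. Hence this centre is $E$, and $F$ is generic.

In general, put $Q=F\circ F^{-1}$. Some power $Q^{2^m}$ equals $D^2$, since $D^2$ has finitely many types. Apply the first case to $Q^{2^{m-1}},\dots,Q$ and then to $F$. ∎

### 5.4. Minimal Sets of Solutions

Let $M$ be a closed $H$-subset generated by finitely many orbits. A *system over $M$* is a nonempty $H$-invariant set $R$ of homomorphisms $\mathbb X\to\mathbb M$ that is a subuniverse and is type-definable over $M$. Write $R_J$ for its projection to a tuple $J$ of variables. By compactness, every system contains a minimal one.

**Lemma 5.9.** *For $x\in X$, every system contains a system $R$ such that $R_x$ is a domain.*

*Proof.* For $y\in Hx$, let $K_y$ be the set of elements of $M$ fixed by the stabiliser $H_y$. By (c), it is closed and its irreducibles are fixed. Since $\operatorname{ir}(M)$ has finitely many orbits, $K_y$ is finitely generated by (H3).

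Take an invariant measure on the types of the members $f$ of the given system. The type of $f(y)$ takes countably many values. A value of positive probability has a finite $H_y$-orbit, so it is fixed, and its canonical base lies in $K_y$. Thus almost surely $f(y)$ is independent from $M$ over $K_y$ for all $y\in Hx$. The members with this property form the required system. ∎

**Lemma 5.10.** *If $R$ is minimal and $D=R_J$ is a domain, then $D$ is absorption-free.*

*Proof.* For $h\in H$ and a subuniverse $Z\subseteq D$, put $[h,Z]=\{f\in R:f(hJ)\in hZ\}$. These *events* form an $H$-set.

Suppose that there are proper absorbing subuniverses; there are finitely many. Draw an edge $Z\to Z'$ of *weight* $m$ between two of them if some intersection of $m$ events $[h_i,Z]$ projects to $Z'$ at $J$, while omitting any one event gives $D$.

Composing the corresponding projections of $R$ along a path from $Z$ gives a tree of relations. Restrict its root to a type outside the last subuniverse of the path. The relation on the leaves is then essential for $Z$, and its arity is the product of the weights. Hence edges on cycles have weight one.

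Choose $Z$ in a terminal strongly connected component. Every edge $Z\to Z'$ lies on a cycle, so it gives $[h,Z]\subseteq[1,Z']\subseteq[g,Z]$ for some $g$. By (a), these inclusions are equalities.

By minimality and compactness, there are distinct translates $E_0=[1,Z],E_1,\dots,E_n$ with empty intersection; take $n$ minimal. By (b) and (c), each of $E_1,\dots,E_n$ has an infinite orbit under the stabiliser of $E_0$. By Neumann's separation lemma, we may assume that none of them has the form $[1,Z']$.

However, $E_1\cap\dots\cap E_n$ projects at $J$ to a nonempty set disjoint from $Z$. A minimal subfamily with proper projection defines an edge from $Z$. So it consists of one event of the form $[1,Z']$, a contradiction. ∎

**Proposition 5.11.** *Let $R$ be a minimal system over $M$, and let $R_x$ be a domain with more than one element. Then some system $R'\subseteq R$, over an extension $M'$ of $M$, has the property that all elements of $R'_x$ have smaller rank over $M'$ than over $M$.*

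*Proof.* Choose a maximal proper congruence of $R_x$. It is fixed by $H_x$, so its translates give simple quotients $S_y$ of $R_y$ for $y\in Hx$. Let $\bar R\subseteq\prod_yS_y$ be the image of $R$. Its finite projections are absorption-free by Lemma 5.10.

Call a finite $J\subseteq Hx$ a *circuit* if it is minimal such that $\bar R_J$ is not generic. For $y\in J$, view $\bar R_J$ as a relation between $S_y$ and $\bar R_{J\setminus\{y\}}$. It is disconnected by Proposition 5.8. As $S_y$ is simple, the value at $y$ is a function of the other values.

**All circuits have size two.** Suppose that $J$ is a larger circuit. Choose independent values of maximal rank $r$ at all but one coordinate. Each is determined by the others together with the last value, which therefore has rank at least $2r$. So $r=0$, and each $S_y\subseteq M$ is a finite idempotent algebra with a Siggers operation.

Fixing all but three coordinates gives a homomorphism $\mu\colon S_1\times S_2\to S_3$ that is bijective in each argument. Given $a,b\in S_1$, choose $u,u'$ with $\mu(b,u)=\mu(a,u')$. Then every term $t$ satisfies

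$$\mu\bigl(t(b,\bar c),u\bigr)=\mu\bigl(t(a,\bar c),t(u',u,\dots,u)\bigr).$$

So $t(a,\bar c)=t(a,\bar c')$ implies $t(b,\bar c)=t(b,\bar c')$, that is, $S_1$ is abelian.

Finite abelian idempotent algebras with a Siggers term are affine [3]. Hence each finite product of the $S_y$ has $x-y+z$ as its unique Maltsev term operation, and by simplicity the exponent is a prime. So $\bar R$ is a profinite affine space, and it has a fixed point by (H2). The preimage of this point is a smaller system over $M$, a contradiction.

**Choosing blocks.** The circuits now define an equivalence relation on $Hx$, with canonical bijections between the $S_y$ in each class. By (c), the stabiliser of the class of $x$ fixes every type of $S_x$. Choose such a type $p$.

By compactness, some $\bar b\in\bar R$ realises the translates of $p$, independently on different classes. Its type is $H$-invariant. So $hb_y=b_{hy}$ makes $M\cup\bar b$ an $H$-subset, and Lemma 5.2 extends the action to its closure $M'$.

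The preimage $R'$ of $\bar b$ is a system over $M'$. By minimality of $R$ we have $b_x\notin M$. Every element of $R'_x$ has $b_x$ in its definable closure over $M$, so its rank drops. ∎

*Proof of Theorem 5.1.* Start with the system of all homomorphisms, over $\operatorname{acl}(\emptyset)$ with the trivial action. Given $x\in X$, repeatedly apply Lemma 5.9, pass to a minimal system, and apply Proposition 5.11. Ranks decrease, so eventually $R_x$ is a single point. The values on $Hx$ then lie in $M$ and are equivariant. Treat the orbits of $X$ in turn and take the union. ∎

## 6. Reduction to a Finite Domain

Let $r$ bound $|\operatorname{ir}(c)|$ for $c\in C$.

**Proposition 6.1.** *There is a structure $\mathbb D$, homomorphically equivalent to $\mathbb C$, on which $\Gamma$ acts by automorphisms with finitely many orbits, such that:*

1. *There is an equivariant map $b\mapsto U(b)$ to the subsets of $F$ of size at most $r$, and $\Gamma_{U(b)}$ fixes $b$.*
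2. *For every supple $H$ and every closed $H$-subset $M$, there is a homomorphism $M\cap\mathbb M\to\mathbb D$ that sends $H$-conjugate tuples to $\Gamma$-conjugate tuples.*

*Proof.* Fix a finite set $\Sigma$ of sorts in which every irreducible of an element of $C$ has a generator. We build closed $\Gamma$-subsets $N_l$ as unions of finitely generated closed sets $N_l(U)$, for finite $U\subseteq F$. Put $N_0(U)=\operatorname{acl}(\emptyset)$.

For each $a\in F$ and each nonalgebraic type $p$ over $N_l$ in a sort from $\Sigma$, take a realisation $c_{p,a}$, all independent over $N_l$. Put $\gamma c_{p,a}=c_{\gamma p,\gamma a}$, and extend the action to the closure $N_{l+1}$ by Lemma 5.2. Let $N_{l+1}(U)$ be generated by $N_l(U)$ and those $c_{p,a}$ for which $a\in U$ and $p$ does not fork over $N_l(U)$. By (c), $\Gamma_U$ fixes it pointwise.

Let $\mathbb D$ consist of the pairs $(c,U)$ with $|U|\le r$ and $c\in N_r(U)\cap\mathbb M$, with the relations read from $c$. It maps homomorphically to $\mathbb C$, has finitely many orbits, and satisfies (1).

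For (2), let $T=\operatorname{ir}(M\cap\mathbb M)$. By (c), we can equivariantly choose a generator $e_\alpha$ in a sort from $\Sigma$ for each $\alpha\in T$, and a linear order on each finite subset of $T$. So we may regard $T$ as a substructure of $\mathbb F$. Then $H$ acts on $\bigcup_{U\subseteq T}N_l(U)$ through partial automorphisms of $\mathbb F$.

Let $M_l$ be generated by the $\alpha\in T$ with $|\operatorname{ir}(\alpha)|\le l$. We construct an equivariant elementary map $\varphi$ with $\varphi(c)\in N_l(\operatorname{ir}(c))$ for $c\in M_l$. It is the identity on $M_0$.

For $\alpha$ with $|\operatorname{ir}(\alpha)|=l+1$, send $e_\alpha$ to $c_{p,\alpha}$, where $p$ is the nonforking extension of $\varphi(\operatorname{tp}(e_\alpha/M_l))$ to $N_l$. This is equivariant, and it is elementary because these $e_\alpha$ are independent over $M_l$. Lemma 5.2(2) extends $\varphi$ to $M_{l+1}$.

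The map $c\mapsto(\varphi(c),\operatorname{ir}(c))$ proves (2). For trivial $H$ it gives a homomorphism $\mathbb C\to\mathbb D$. ∎

**Theorem 6.2.** *If $\mathbb C$ has a pseudo-Siggers polymorphism, then $\operatorname{CSP}(\mathbb C)$ reduces in polynomial time to the CSP of a finite structure with an Olšák polymorphism.*

*Proof.* The relations of $\mathbb C$ are at most binary. Put $m=4r+3$. Let $\mathbb T$ be the finite structure of $\Gamma$-orbits on $D^m$. Its relations are the graphs of the maps $\circ\, i$, for $i\colon[m]\to[m]$, and the unary relations given by those of $\mathbb D$. Translate instances as in Lemma 3.1. A solution in $\mathbb D$ clearly gives one in $\mathbb T$.

Conversely, a solution in $\mathbb T$ gives each variable an orbit, and hence a list of positions in the set $U(b)$. It defines an equivalence relation on all these positions. It also orders each set of at most $2r$ classes, consistently since $m\ge4r$. Order larger sets arbitrarily and embed the classes in $\mathbb F$. An element $b$ is determined by its orbit and by $U(b)$, so we obtain an assignment. Each constraint involves at most $2r$ classes and is therefore satisfied.

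Now $\Lambda$ acts on $\mathbb X=\mathbb D^{[\Omega]}$, which maps to $\mathbb D$ by evaluation at a point. Theorem 5.1 and Proposition 6.1 give a homomorphism $f\colon\mathbb X\to\mathbb D$ that sends $\Lambda$-conjugate tuples to $\Gamma$-conjugate tuples. The $\Delta$-orbits on $X^m$ are the elements of $T^{[\Omega]}$. So $f$ induces a $\Gamma$-invariant homomorphism $\mathbb T^{[\Omega]}\to\mathbb T$.

Choose distinct $a,b,c\in F$ such that $(a,b)$, $(b,c)$ and $(c,a)$ lie in one $\Gamma$-orbit. Restricting to the functions that depend only on the order of $\{a,b,c\}$ gives a 6-ary polymorphism of $\mathbb T$. Its three binary minors, given by the events $a<b$, $b<c$ and $c<a$, coincide. These are the Olšák identities. ∎

## 7. Mashups and Hard Pairs

We now drop the assumption on $\mathbb C$ and prove the following.

**Theorem 7.1.** *If $\mathbb A$ has a polymorphism $o$ that is Olšák modulo $\operatorname{Aut}(\mathbb B,<)$, then $\mathbb C$ has a pseudo-Siggers polymorphism.*

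The difficulty is that $o$ can be applied to six cells only if they are labelled consistently. Assuming that the conclusion fails, we construct polymorphisms of $\mathbb C$ whose values can be glued consistently, and then apply $o$ to them.

### 7.1. Hard Pairs

Call $(p,q)\in C^2$ *hard* if there are a finite set $K$ and disjoint sets $D_0\ni p$, $D_1\ni q$ such that every polymorphism idempotent on $K$ preserves $D_0\cup D_1$ and acts on $\{D_0,D_1\}$ as a projection. The sets $D_0,D_1$ are then definable over $K$. Hardness depends only on the type of the pair.

Let $\xi$ be a clone homomorphism from the polymorphisms idempotent on a finite set $K$ to the projections. We have:

**(M)** If $(u,v)$ is not hard, then for each finite $Z\supseteq K$ there are binary polymorphisms $g,g'$, idempotent on $Z$, with $\xi(g)=1$, $\xi(g')=2$ and $g(u,v)=g'(u,v)$.

Otherwise the two sets $\{g(u,v):\xi(g)=i\}$ would witness hardness.

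Assume that $\mathbb C$ has no pseudo-Siggers polymorphism. Then a hard pair exists. If not, start from the two binary projections and compose repeatedly with pairs $g,g'$ from (M), idempotent on all current values. This produces operations with different images under $\xi$ that agree on any given finite set, contradicting Fact 2.1(2).

We can choose $p,q,K,D_0,D_1$ so that $D_1$ contains no hard pair. Otherwise both sides could always be split again, giving an infinite binary tree of definable sets, against $\omega$-stability. Fix such a choice, and regard $K$ as a tuple containing $p,q$.

Let $K'$ be a conjugate of $K$, with corresponding elements $p',q'$. For $I\subseteq[N]$, let $x^I(K')\in C^N$ have $p'$ at the positions in $I$ and $q'$ elsewhere. Each $N$-ary polymorphism $t$ has a *coordinate* $c_t(K')\in[N]$: the projection that it induces after being made idempotent on $K'$. By the choice of $D_1$,

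$$c_t(K')\in I\iff\bigl(t(x^I(K')),\,t(x^\emptyset(K'))\bigr)\text{ is hard.}\tag{1}$$

Write $K'\sim K''$ if all polymorphisms have the same coordinate at $K'$ and $K''$. Let $\kappa$ be the imaginary $K/{\sim}$. Coordinates are taken at $K$ unless stated otherwise.

*Coordinates at finitely many pairwise inequivalent conjugates can be prescribed arbitrarily.* Indeed, the sets on which a binary polymorphism has coordinate 1 separate these conjugates. They are closed under complement, by transposing, and under intersection, by forming $t(t'(x,y),y)$. Nesting gives higher arities.

### 7.2. Aligning Polymorphisms

**Lemma 7.2.** *Let $\alpha\in\operatorname{ir}(\kappa)$, let $Z\supseteq K$ be a finite subset of $C$, and put $Z_\alpha=\{x\in Z:\alpha\notin\operatorname{ir}(x)\}$.*

1. *For each $N$ there are $N$-ary polymorphisms $g_1,\dots,g_N$, idempotent on $Z$, with coordinates $1,\dots,N$, that agree on $Z_\alpha^N$.*
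2. *There is a binary polymorphism $f$, idempotent on $Z$, with coordinate 2, such that $\alpha\notin\operatorname{ir}(f(x,y))$ for all $x\in Z_\alpha$ and $y\in Z$.*

*Proof.* Let $Z^-\supseteq Z_\alpha$ be the closed set generated by the irreducibles of $Z$ that do not contain $\alpha$. In this proof conjugacy and independence are over $Z^-$. Each conjugate $Z'$ of $Z$ has a unique minimal irreducible $\alpha'$ outside $Z^-$, and conjugates with different $\alpha'$ are independent. Take independent conjugates $Z_1,Z_2,\dots$. The corresponding tuples $K_1,K_2,\dots$ are pairwise inequivalent.

(1) Let $t$ be idempotent on many $Z_i$ and have each coordinate at many of the corresponding $K_i$. The tuple $u$ of its values on $Z_\alpha^N$ has bounded rank. So for each $j$, some $Z_i$ with coordinate $j$ is independent from $u$. These $Z_i$ all have the same type over $Z^-u$. Conjugate $t$ by automorphisms that fix $Z^-$, send them to $Z$, and agree on $u$.

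(2) Let $(\bar x,\bar y)$ enumerate $Z_\alpha\times Z$. For a conjugate $Z'$ with corresponding tuple $\bar y'$, let $E(Z')$ be the set of all $t(\bar x,\bar y')$ with $t$ idempotent on $Z'$. Let $E_2(Z')$ be the part obtained with $c_t(K')=2$. Suppose that (2) fails, so that every tuple in $E_2(Z')$ has the irreducible $\alpha'$. Let $m$ exceed the number of irreducibles of any tuple of this length.

*No tuple lies in $E_2(Z_1)\cap E(Z_2)\cap\dots\cap E(Z_m)$.* Otherwise, by symmetry, there are $e_1,\dots,e_m\in\bigcap_{i\le m}E(Z_i)$ with $e_i\in E_2(Z_i)$. Take $t$ idempotent on these $Z_i$ with $c_t(K_i)=i$. Then $t(e_1,\dots,e_m)$ lies in every $E_2(Z_i)$ and has $m$ irreducibles, which is impossible.

Take disjoint index sets $S_1,S_2$ of size $2m$. Let $t$ be binary and idempotent on the corresponding $Z_i$, with coordinate 1 on $S_1$ and 2 on $S_2$. Make it also idempotent on a finite set, independent from these $Z_i$, over which the type of $(Z_1,Z_2)$ over $Z^-$ is definable. Then the tuples $Z_{ij}=t(Z_i,Z_j)$ are conjugates of $Z$. Two of them are independent if they lie in different rows and different columns. Let $\alpha_{ij}$ be the corresponding irreducibles.

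For $j\in S_2$, the tuple $t(\bar x,\bar y_j)$ lies in $E_2(Z_{jj})$. It also lies in every $E(Z_{ij})$: precompose the two arguments of $t$ with automorphisms sending $Z_{ij}$ to $Z_i$ and $Z_j$. By the previous claim, column $j$ contains fewer than $m$ different $\alpha_{ij}$. Symmetrically, so does each row $i\in S_1$.

In $S_1\times S_2$, the positions with a given value of $\alpha_{ij}$ lie in one row or in one column. Each column has fewer than $m$ positions of the first kind, and each row has fewer than $m$ of the second. This accounts for fewer than $4m^2$ positions, a contradiction. ∎

Fix homomorphisms $\iota\colon\mathbb C\to\mathbb S$ and $\rho\colon\mathbb S\to\mathbb C$, with $\rho$ canonical for $\operatorname{Aut}(\mathbb Q,<)$. Let $\Phi$ be the least support of $\rho\iota(\kappa)$. If $\kappa\in\operatorname{acl}(x)$, then the atoms of $\iota(x)$ include $\Phi$, by the remark after Lemma 2.2. In this case we call the structure that $\iota(x)$ induces on $\Phi$ the *label* of $x$. Other elements have no label.

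**Proposition 7.3.** *The elements $p$ and $q$ have labels, and these coincide. Let $Y$ be the set of elements with this label. For each $N\geq2$ there are $N$-ary polymorphisms $G_1,\dots,G_N$, with coordinates $1,\dots,N$, such that:*

1. *they agree outside $Y^N$;*
2. *$G_j(x^I(K'))=G_1(x^I(K'))$ whenever $K'\sim K$ and $I\cap[j]=\emptyset$.*

*Proof.* We first find $G_j$, idempotent on $K$, that satisfy (2) and agree at every point with an unlabelled entry. By compactness it suffices to treat finitely many points. Start with the projections. Take all operations below to be idempotent on $K$, on the entries of these points, and on all current values.

For $\alpha\in\operatorname{ir}(\kappa)$ and $i\in[N]$, replace each $G_j(\bar x)$ by $f(x_i,G_j(\bar x))$, and then replace $G_j$ by $g_j(G_1,\dots,G_N)$, using Lemma 7.2. This keeps the coordinates and all earlier agreements. It creates agreement wherever $\alpha\notin\operatorname{ir}(x_i)$. Do this for all $\alpha$ and $i$.

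For (2), treat $j=N-1,\dots,2$ in this order. At a point $x^I(K')$ with $I\cap[j]=\emptyset$, the values of $G_1,\dots,G_j$ lie in a conjugate of $D_1$. Suppose that $G_1,\dots,G_i$ already agree there, with $i<j$. Take $g,g'$ from (M) for the values of $G_1$ and $G_{i+1}$. Simultaneously replace $G_l$ by $g(G_l,G_{i+1})$ for $l\le i$, and $G_{i+1}$ by $g'(G_1,G_{i+1})$. Now $G_1,\dots,G_{i+1}$ agree at this point. Nothing changes at those of our points where $G_1,\dots,G_j$ all agreed.

Now fix an $N$-tuple of labels. The *mashup* that equals $G_j$ at points with these labels, and $G_1$ elsewhere, is again a polymorphism. Indeed, $\bar x\circ i$ either has the same labels as $\bar x$ or has an unlabelled entry.

Since $G_1$ and $G_2$ differ at $x^{\{1\}}(K)$, both $p$ and $q$ have labels. If these differed, the mashup of $G_2$ on the labels of $x^{\{2\}}(K)$ would send both $x^{\{1\}}(K)$ and $x^{\{2\}}(K)$ into $D_0$. This is impossible. Finally, replace each $G_j$ by its mashup on $Y^N$. ∎

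### 7.3. Applying the Olšák Operation

By Fact 2.1(4) we may assume that $o$ is canonical for the diagonal action of $\operatorname{Aut}(\mathbb B,<)$, with types taken in $(\mathbb B,<)$. This group then acts, with finitely many orbits, on the atoms in the image of $o$. Give such an atom a *name*, consisting of its least support, the structure on this support, and its position under $<$ among the finitely many atoms with that support.

Fix a countable linear order $\Theta$. An *input* is a finite subset $U\subseteq\Theta$ with a structure from the age of $\mathbb B$, together with six elements of $(U^d)^k$. Embed it in $(\mathbb B,<)$, apply $o$, and read the supports back in $\Theta$. This gives a cell whose atoms are names. Order all names lexicographically, embed them in $\mathbb Q$, and apply $\rho$. Call the resulting map from inputs to $C$ by $\hat o$. It has three properties.

- **(O1)** It is unchanged when unused elements of $U$ are removed. It commutes with the maps $\circ\, i$ and preserves the unary relations.
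- **(O2)** The type of its values at two inputs depends only on the ordered isomorphism type of this pair of inputs.
- **(O3)** If both inputs have the form $(z_{\pi(1)},\dots,z_{\pi(6)})$, this type is the same for the three Olšák patterns $\pi$.

The first two follow from canonicity. For (O3), the three minors of $o$ differ by equivariant order-preserving isomorphisms between their images. These preserve supports, and hence the order of names.

*Proof of Theorem 7.1.* Take $N$ large, as specified in Step 2, and put $g_j=\iota G_j$. Let $S(j,I)$ be the set of atoms that, for every $K'\sim K$, occur in $g_j(x^I(K'))$ or in $g_j(x^\emptyset(K'))$. It has at most $2dk$ elements. Finitely many $K'$, including $K$, suffice to define all these sets; call them *selected*.

By compactness there is a finite $Z\subseteq C$, containing the selected tuples and closed under the maps $\circ\, i$, such that every homomorphism $u\colon Z^N\to\mathbb C$ agrees with a polymorphism on the entries of the selected tuples. Thus $u$ has a coordinate $c(u)$, which can be read from (1) at any selected tuple.

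**Step 1: adding common atoms.** Fix a nonempty $J\subseteq[N]$ and put $W=S(1,J)$. For $j<\min J$ we have $S(j,J)=W$, by Proposition 7.3(2). For these $j$ and all $\bar x\in(Y\cap Z)^N$, we extend the structure of the cell $g_j(\bar x)$ to include $W$.

Choose $\beta_1,\beta_2,\ldots\in\operatorname{Aut}(\mathbb Q,<)$ that fix $\Phi$ and move the other atoms of $\iota(K)$ to pairwise disjoint sets away from the atoms of $\iota(Z)$. Choose $\gamma\in\operatorname{Aut}(\mathbb C)$ such that $\gamma\rho\iota$ is the identity on $Z$. Then $K^l=\gamma\rho\beta_l\iota(K)$ satisfies $K^l\sim K$.

Pick $l\ne l'$ such that $g_1(x^\emptyset(K^l))$ and $g_1(x^\emptyset(K^{l'}))$ contain the same atoms of $W$. Then every atom of $W$ occurs in $g_j(x^J(K^l))$ or in $g_j(x^\emptyset(K^{l'}))$.

For each position $i$, freely amalgamate $\iota(x_i)$, $\beta_l\iota(x^J(K)_i)$ and $\beta_{l'}\iota(q)$ over $\Phi$. This gives $N$ labelled $3k$-tuples. Apply $\gamma\rho$ to their cells and combine them by $g_j$. By Lemma 3.1 the result is a labelled $3k$-tuple, which contains $g_j(\bar x)$ and all atoms of $W$. Restrict it to these atoms.

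The *extended cells* so obtained are compatible with the maps $\circ\, i$. Their structure on $W$ does not depend on $\bar x$.

**Step 2: making the $g_j$ look alike.** The *profile* of $j$ at $I$ is the isomorphism type of the pair of extended cells $g_j(x^I(K))$, $g_j(x^\emptyset(K))$, with the order of the atoms and with $W$ marked. The number of profiles is bounded independently of $N$.

Colour each partition of $[N]$ into parts $Q_1,\dots,Q_4$, listed by their minima, as follows. Take $J=Q_4$, and record the profiles of $\min Q_3$ at all unions of parts. By the Graham–Rothschild theorem [19], for large $N$ there is a partition into blocks $P_1,\dots,P_{2dk+7}$ all of whose coarsenings into four parts have the same colour. Let $j_a=\min P_a$, in increasing order.

The sets $\bigcap_{4<a<b}S(j_4,P_a)$ decrease with $b$. So for some $b\ge7$,

$$\bigcap_{4<a<b}S(j_4,P_a)\subseteq S(j_4,P_b).\tag{2}$$

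From now on $J=P_b$, so the right-hand side is $W$. An *index* is a number $a$ with $4\le a<b$.

Call a union $I$ of blocks *admissible* if it contains exactly one of $P_1,P_2,P_3$. For admissible $I$ and an index $a$, the profile of $j_a$ at $I$ depends only on whether $P_a\subseteq I$. To see this, use the parts $P_a$, $P_b$, the rest of $I$, and the rest of its complement. In particular, all indices give the same structure on $W$.

**Step 3: gluing.** Let $a_1,\dots,a_6$ be indices. For $\bar x\in Z^N$ take the six cells $g_{j_{a_i}}(\bar x)$, extended if $\bar x\in Y^N$. In the $i$-th cell, rename every atom $v\notin W$ to $(i,v)$.

The six structures agree on their common atoms, by Step 2 inside $Y^N$ and by Proposition 7.3(1) outside it. Their union is a free amalgam, so it lies in the age of $\mathbb B$. Order $W$ first and the pairs lexicographically, and apply $\hat o$. The input at $\bar x\circ i$ is a restriction of the input at $\bar x$. So by (O1) we obtain a homomorphism $u(\bar a)\colon Z^N\to\mathbb C$.

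We also need a variant. Take an Olšák pattern $\pi$, indices $a_1,a_2$, and sets $\Xi_1,\Xi_2\subseteq\mathbb Q$. Use the index $a_{\pi(i)}$ in the $i$-th place, but rename $v\in\Xi_{\pi(i)}\setminus W$ to $(6+\pi(i),v)$. The union is now an iterated free amalgam. Call the resulting homomorphism $u_\pi(a_1,\Xi_1;a_2,\Xi_2)$.

In either construction, if all indices equal $a$, the result is $G_{j_a}$ followed by an endomorphism. It therefore has coordinate $j_a$. Moreover, by (1) and (O2), whether the coordinate lies in $I$ depends only on the ordered isomorphism type of the inputs at $x^I(K')$ and $x^\emptyset(K')$, for any one selected $K'$.

**Step 4: the first construction is a projection.** Partition $[N]$ into admissible sets $I_1,I_2,I_3$ with $P_{i+3}\subseteq I_i$. For $\bar a\in\{4,5,6\}^6$, whether $c(u(\bar a))\in I_i$ depends only on the set $T_i$ of places carrying the index $i+3$. Write $\varphi_i(T_i)\in\{0,1\}$ for the answer. Then $\varphi_i(\emptyset)=0$, and

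$$\varphi_1(T_1)+\varphi_2(T_2)+\varphi_3(T_3)=1$$

for all ordered partitions of $[6]$ into three possibly empty sets. Taking one set empty shows that the $\varphi_i$ coincide. They are therefore additive. So there is a place $i_0$ such that $\varphi_i(T)=1$ if and only if $i_0\in T$.

**Step 5: the variant does not depend on $\Xi_1,\Xi_2$.** Let $a_1\ne a_2$. We first show that the coordinate of $u_\pi(a_1,\Xi_1;a_2,\Xi_2)$ lies in $P_{a_1}\cup P_{a_2}$. Every other block lies in an admissible $I$ avoiding these two. At $I$ both indices have the same profile, so we may replace $a_2$ by $a_1$ and transport $\Xi_2$. The coordinate then becomes $j_{a_1}\notin I$.

Let $w(a_1,\Xi_1;a_2,\Xi_2)\in[2]$ record which of the two blocks contains the coordinate. By Step 4,

$$w(4,\emptyset;5,\emptyset)=\pi(i_0).$$

If $\Xi_2\in\{\emptyset,\mathbb Q\}$, then $a_2$ can be replaced by any other index $a_2'\ne a_1$ without changing $w$. To see this, use an admissible $I$ that contains $P_{a_1}$ and avoids $P_{a_2}$ and $P_{a_2'}$. The same holds with the two sides exchanged.

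Next, $w(4,\Xi;5,\emptyset)$ does not change when a single atom $v$ is added to $\Xi$. This is clear for $v\in W$. Otherwise (2) gives an index $a\neq4$ and a selected $K'$ such that $v$ occurs in neither $g_{j_4}(x^{P_a}(K'))$ nor $g_{j_4}(x^\emptyset(K'))$. Replace $5$ by $a$. Adding $v$ leaves the inputs at these two points unchanged, and they determine $w$.

Only finitely many atoms matter, and the same argument applies on the other side. Using the index $6$ to exchange $4$ and $5$, we obtain

$$\pi(i_0)=w(4,\emptyset;5,\emptyset)=w(4,\mathbb Q;5,\emptyset)=w(5,\mathbb Q;4,\emptyset)=w(5,\mathbb Q;4,\mathbb Q).$$

By (O3), the last value is the same for the three Olšák patterns. But these patterns agree in no place. This contradiction proves the theorem. ∎

*Proof of Theorems 1.1 and 1.2.* If $\mathbb A$ has no polymorphism that is Olšák modulo $\operatorname{Aut}(\mathbb B,<)$, apply Proposition 3.2. Otherwise $\mathbb C$ has a pseudo-Siggers polymorphism by Theorem 7.1. Lemma 3.1 and Theorem 6.2 then reduce $\operatorname{CSP}(\mathbb A)$ to the CSP of a finite structure with an Olšák polymorphism, which is in P by Fact 2.1(1). ∎

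## 8. Future Work

The algebraic form of the Bodirsky–Pinsker conjecture predicts that every hard template primitively positively constructs $K_3$. We have not proved this for the class of Theorem 1.1, since Proposition 3.2 reduces from approximate hypergraph colouring. It would follow if a pseudo-Siggers polymorphism of the core of $\mathbb A$ always gave an Olšák polymorphism modulo $\operatorname{Aut}(\mathbb B,<)$.

The shadow is defined over every finitely bounded homogeneous structure, and Sections 4 to 6 do not use free amalgamation. It would be interesting to know for which other structures Theorem 7.1 holds.
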